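\documentclass[aps,pre,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\pre}{\operatorname{pre}}
\newcommand{\post}{\operatorname{post}}
\newcommand{\fl}[1]{[\![#1]\!]}
\newcommand{\ai}{\mathfrak a}

\begin{document}
\title{Tracy--Widom gap and fine structure of the spectra of\\ purely dissipative random Lindblad operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We resolve the tip of the lemon-shaped spectrum of a purely dissipative random Lindblad operator on $N$ levels into individual eigenvalues. The Kossakowski matrix is either a Wishart matrix with $2\le k\le N^2$ degrees of freedom, or any unitarily invariant matrix whose eigenvalues lie within a bounded number of standard deviations from their mean. For both classes we prove that the nonstationary spectrum is confined to the lemon up to polynomially small errors, and that the rescaled slowest eigenvalues converge to the pairwise means of the Airy point process. The spectral gap $\Delta$ therefore has GUE Tracy--Widom fluctuations. For the square Wishart ensemble, $N^{5/3}(1-2/N-\Delta)$ converges to this law. For the second class we also show that the next two eigenvalues split like those of a real $2\times2$ Ginibre matrix, and are real with limiting probability $1/\sqrt2$.
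\end{abstract}

\maketitle

\noindent\textit{Introduction.} An $N$-level quantum system in contact with a memoryless environment evolves under a generator of the Gorini--Kossakowski--Sudarshan--Lindblad form \cite{GKSL}. In the absence of a Hamiltonian, the generator is
\begin{equation}\label{eq:L}
\cL(\rho)=\sum_{m,n=1}^{N^2-1}K_{mn}\Bigl[F_n\rho F_m^\dagger-\tfrac12\{F_m^\dagger F_n,\rho\}\Bigr].
\end{equation}
Here $\{F_n\}$ is an orthonormal basis of the space $\cH$ of traceless $N\times N$ matrices, and $K\ge0$ is the Kossakowski matrix. The range of $\cL$ lies in $\cH$. Its spectrum thus consists of the stationary eigenvalue $0$ and the eigenvalues $\ell_1,\dots,\ell_{N^2-1}$ of $\cL|_{\cH}$, which we order by decreasing real part. The gap $\Delta=-\re\ell_1$ is the asymptotic rate of relaxation.

Denisov, Laptyeva, Tarnowski, Chru\'sci\'nski and \.Zyczkowski \cite{DLTCZ} took for $K$ a square Wishart matrix of trace $N$. They found that the numbers $N(\ell_r+1)$ fill a lemon-shaped region, and computed its border from an approximate random matrix model. They also observed numerically that other ensembles of $K$ give the same shape, and that $\Delta\simeq1-2/N$.

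Later work derived the density inside the lemon \cite{Tarnowski}, and the dependence of the border on the rank of $K$ and on a Hamiltonian term \cite{Beyond}. The leading order of the gap for finitely many jump operators was studied in Refs.~\cite{Can,COOG,SRP}; see Ref.~\cite{Review} for a review. These works use diagrammatic, free probability and numerical arguments. There is also a rigorous theory for the sum of a matrix with independent entries and an independent deformation \cite{BC}. It locates eigenvalues on the macroscopic scale, and its independence assumptions fail for Eq.~\eqref{eq:L}. Recently Kawabata and Saito \cite{KS} proposed the statistics of the slowest modes as a signature of dissipative chaos, and noted that these statistics need not be universal.

In this Letter we determine the joint law of the slowest eigenvalues and prove that it is universal over two large classes of Kossakowski matrices. To our knowledge this law was not known even for the ensemble of Ref.~\cite{DLTCZ}. We first define the ensembles. We then state three theorems, on the border of the spectrum, on its tip, and on the fine structure of the tip, and explain the mechanism behind them. The proofs are in the Supplemental Material.

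\vspace{.2cm}
\noindent\textit{Ensembles of random Lindblad operators.} We always have $\Tr K=N$. Each ensemble comes with a center $-\gamma$, a scale $s$ and a weight function $\omega$.

(W) \emph{Wishart ensembles.} Let $K=NGG^\dagger/\Tr GG^\dagger$, where $G$ is an $(N^2-1)\times k$ complex Ginibre matrix. The number of jump operators $k=k(N)$ is arbitrary subject to $2\le k\le N^2$. Put
\[
s=k^{-1/2},\quad \gamma=1+s^2,\quad \omega(y)=1+s^2-sy .
\]

(I) \emph{Invariant ensembles.} Let $K$ have prescribed eigenvalues, with mean $\bar\kappa=N/(N^2-1)$, and a Haar distributed eigenbasis. Put
\[
s^2=N^{-2}\Tr(K-\bar\kappa)^2,\quad \gamma=N\bar\kappa,\quad \omega\equiv1 .
\]
We assume that $s>0$ and that, for a constant $C_0$,
\begin{equation}\label{eq:flat}
\|K-\bar\kappa\|\le C_0s .
\end{equation}
No limiting spectral density is required.

A unitarily invariant $K$ with a random spectrum is reduced to (I) by conditioning on the spectrum. The square Wishart, Fuss--Catalan, arcsine and Bures ensembles considered in Ref.~\cite{DLTCZ} satisfy \eqref{eq:flat} with probability tending to one, since for them $NK$ has bounded norm and a nondegenerate limiting spectrum.

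In both classes we study
\[
\cL'=(\cL|_{\cH}+\gamma)/s,\qquad \ell_r'=(\ell_r+\gamma)/s .
\]
An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-D})$ for every $D$.

\vspace{.2cm}
\noindent\textit{Border of the spectrum.} Let $\varrho$ be the semicircle law on $[-2,2]$, and set
\begin{equation}\label{eq:Lambda}
\Lambda(z)=\iint\frac{d\varrho(y)\,d\varrho(y')}{|z-(y+y')/2|^2}\in(0,\infty].
\end{equation}
If $G(z)$ is the Stieltjes transform of the law of $(y+y')/2$, then $\Lambda(z)=-\im G(z)/\im z$. So for nonreal $z$, the equation $\Lambda(z)=1$ is the lemon equation $\im[z+G(z)]=0$ of Ref.~\cite{DLTCZ}.

\begin{theorem}\label{th:border}
Consider (W) or (I). For every $\epsilon>0$ there is $c>0$ such that, w.o.p., every eigenvalue $z$ of $\cL'$ satisfies either $\Lambda(z)\ge1-N^{-c}$, or
\[
|\re z|\le2+N^{-2/3+\epsilon}\ \text{ and }\ |\im z|\le N^{-4/5+\epsilon}.
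\]
\end{theorem}

Thus the same curve bounds the spectrum even for two jump operators, once the center is moved to $-1-1/k$.

\vspace{.2cm}
\noindent\textit{Tip of the lemon.} Let $\ai_1>\ai_2>\cdots$ be the Airy point process of the Gaussian unitary ensemble (GUE). The law of $\ai_1$ is the Tracy--Widom law $\mathrm{TW}_2$ \cite{TW}.

\begin{theorem}\label{th:tip}
Consider (W) or (I). For each fixed $r$, the vector
\[
\bigl(N/\omega(2)\bigr)^{2/3}\,(\ell_1'-2,\dots,\ell_r'-2)\in\mathbb C^r
\]
converges in law to the vector of the $r$ largest of the numbers $(\ai_i+\ai_j)/2$, where $(i,j)$ runs over all ordered pairs of positive integers. In particular,
\begin{equation}\label{eq:gap}
\Delta=\gamma-2s-s\,\omega(2)^{2/3}N^{-2/3}\chi_N ,
\end{equation}
where $\chi_N$ converges in law to $\mathrm{TW}_2$.
\end{theorem}

For (W), Eq.~\eqref{eq:gap} reads
\[
\Delta=(1-k^{-1/2})^2-\frac{(1-k^{-1/2})^{4/3}}{k^{1/2}N^{2/3}}\,\chi_N .
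\]
For $k=N^2-1$ this shows that $N^{5/3}(1-2/N-\Delta)$ converges to $\mathrm{TW}_2$. The scale $s$ does depend on the ensemble. The Fuss--Catalan law of order $q$ has variance $q$, so in that case $N(1-\Delta)\to2\sqrt q$ in probability.

\vspace{.2cm}
\noindent\textit{Fine structure.} Every mean with $i\ne j$ occurs twice in Theorem~\ref{th:tip}. The first such doublet is $\ell_2',\ell_3'$, and it is resolved on the scale $1/N$.

\begin{theorem}\label{th:doublet}
Consider (I), and let $\xi_1,\xi_2,\xi_3$ be independent standard real Gaussian variables. Then, in law,
\[
N^2(\ell_2'-\ell_3')^2\longrightarrow\frac{2\pi}{3\pi-8}\,(\xi_1^2+\xi_2^2-\xi_3^2).
\]
The probability that $\ell_2$ and $\ell_3$ are real tends to $1/\sqrt2$.
\end{theorem}

The limit is the discriminant of a real $2\times2$ Ginibre matrix with entry variance $\pi/(3\pi-8)$. For that matrix the probability $1/\sqrt2$ is well known \cite{Edelman}.

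\vspace{.2cm}
\noindent\textit{Random matrix model.} The model of Ref.~\cite{DLTCZ} is a real Ginibre matrix plus an independent tensor sum of two copies of a GOE matrix. We use an exact counterpart of it,
\begin{equation}\label{eq:model}
\cL'=X+B+\cE,\qquad B\rho=\tfrac12P(Y\rho+\rho Y).
\end{equation}
Here $P$ is the orthogonal projection onto $\cH$, $X$ comes from the quantum jumps, and $\cE$ has norm about $1/N$. The Hermitian matrix $Y$ has GUE edge statistics, so at the tip the choice between GOE and GUE matters. The matrices $X$ and $Y$ are dependent. However, their joint law does not change if the output of $X$ is conjugated by a unitary matrix, and this symmetry replaces independence.

We show that the expansion of $(z-B-X)^{-1}$ in powers of $X$ converges when the normalized Hilbert--Schmidt norm of $X(z-B)^{-1}$ is below one. This remains true when $z$ is almost as close as $1/N$ to the spectrum of $B$. The square of that norm is a finite-$N$ version of $\Lambda(z)$. Differentiating the closed formula for $G$ in Ref.~\cite{DLTCZ} gives
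\begin{equation}\label{eq:tipvalue}
\Lambda(2)=-G'(2)=8/\pi-2<0.55 .
\end{equation}
So the expansion converges near the tip, and the eigenvalues there stay attached to those of $B$. Its $m$th term contributes variance $\Lambda(2)^{m-1}$ to the splitting of the doublet, and these contributions sum to $\pi/(3\pi-8)$.

Weingarten calculus was applied to high powers of a randomly rotated matrix by Benaych-Georges \cite{BG}. High trace methods for tensor products of Haar unitaries appear in Refs.~\cite{BCollins,Timhadjelt}. The new ingredient here is a tensor network estimate that tolerates factors of operator norm almost $N$. For (I) we also couple $Y$ to a GUE matrix by a martingale embedding, an idea taken from Ref.~\cite{EMZ}. Gaussian approximations of such partial traces by Stein's method were given in Ref.~\cite{MM}.

\vspace{.2cm}
\noindent\textit{Conclusions.} In the ensembles (W) and (I), the slowest modes of a non-Hermitian generator follow the edge statistics of a Hermitian matrix. In (I), Ginibre statistics reappear on a finer scale, inside the first doublet. We do not treat a Hamiltonian term, a single jump operator, or the density inside the lemon. Theorem~\ref{th:border} is an upper bound on the spectrum, and we do not claim that its exponents are optimal.

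\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{Supplemental Material}

\subsection{Notation and known results}

We write $A\prec A'$, or $A=O_\prec(A')$, if for every $\xi>0$ we have $|A|\le N^\xi A'$ w.o.p. Constants $c,C$ may depend on $C_0$ and on fixed exponents. For matrices and superoperators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. Superoperators act on $M_N(\mathbb C)$ with the inner product $\langle x',x\rangle=\Tr x'^\dagger x$. Operators on $\cH$ are extended by zero on $e_0=1/\sqrt N$. For $U\in U(N)$ put $\cU\rho=U\rho U^\dagger$; this commutes with $P$.

A superoperator $S$ is a tensor $S_{ab,ij}=\langle a|S(|i\rangle\langle j|)|b\rangle$ with four legs. Dividing the legs into two groups turns it into a matrix, called a \emph{flattening}. We denote the operator norms of these matrices by $\|S\|_{aj|bi}$, $\|S\|_{a|bij}$, and so on. Each is at most $\|S\|_2$. Applying an operator to legs within one group multiplies this norm by at most the norm of that operator. Let $\fl S$ be the largest of the six norms
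\[
ab|ij,\qquad aj|bi,\qquad i|abj,\qquad j|abi,\qquad a|bij,\qquad b|aij .
\]
The only nontrivial flattening left out is the Choi matrix, $ai|bj$. In particular, every flattening that separates $a$ from $i$ has norm at most $\fl S$.

We use Gaussian concentration, the Hanson--Wright inequality, standard norm bounds for Gaussian matrices, and net arguments \cite{Vershynin}. We also use the following results.

(T1) \cite[Theorem 5.17]{Meckes} Let $A$ be an $n\times n$ Hermitian matrix of bounded norm, with a fixed spectrum and a Haar eigenbasis. If $f$ is $1$-Lipschitz for $\|\cdot\|_2$, then $\mathbb P(|f(A)-\E f(A)|>t)\le Ce^{-cnt^2}$.

(T2) \cite{Tropp} Independent centered matrices $A_r$ of size at most $N^2$ and bounded norm satisfy $\|\sum_{r\le k}A_r\|\prec\sqrt k$. For fixed $N\times N$ matrices $A_r$ and independent standard Gaussians $g_r$,
\[
\Bigl(\E\bigl\|\textstyle\sum g_rA_r\bigr\|^{2p}\Bigr)^{1/p}\le C(p+\log N)\max\Bigl(\bigl\|\sum A_rA_r^\dagger\bigr\|,\bigl\|\sum A_r^\dagger A_r\bigr\|\Bigr).
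\]

(T3) \cite{CS,CM} For Haar $U\in U(N)$,
\[
\E\prod_{v=1}^nU_{a_vi_v}\overline{U_{b_vj_v}}=\sum_{\sigma,\tau\in S_n}\mathrm{Wg}(\sigma^{-1}\tau)\prod_v\delta_{a_v,b_{\sigma v}}\delta_{i_v,j_{\tau v}} .
\]
If $12n^{7/2}\le N^2$, then $|\mathrm{Wg}(\pi)|\le2N^{-n}(4/N)^{|\pi|}$, where $|\pi|$ is the least number of transpositions with product $\pi$. For fixed $n$, $N^n\mathrm{Wg}(\mathrm{id})\to1$.

(T4) Let $Y$ be a GUE matrix with entry variance $1/N$, and $\omega\equiv1$. Alternatively, with the parameters of (W), let $Y=(\gamma-V^\dagger V)/s$, where $V$ is a $kN\times N$ complex Gaussian matrix with entry variance $1/(kN)$. In these coordinates the Marchenko--Pastur law is $\omega^{-1}d\varrho$. In both cases the $i$th largest eigenvalue $y_i$ of $Y$ is within $O_\prec(N^{-2/3}\min(i,N+1-i)^{-1/3})$ of the corresponding quantile of $\omega^{-1}d\varrho$; see \cite{EYY} and \cite[Theorem 2.10]{BEKYY}. Moreover, the variables $(N/\omega(2))^{2/3}(y_i-2)$, $i\le r$, converge jointly in law to $\ai_1,\dots,\ai_r$; see \cite[Theorems I.2.2 and I.2.4]{FS} and the earlier Gaussian results cited there.

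\subsection{Justification of the decomposition}

Let $y_1\ge\dots\ge y_N$ and $u_1,\dots,u_N$ denote the eigenvalues and eigenvectors of $Y$. Put
\[
e_{ij}=u_iu_j^\dagger,\qquad y_{ij}=\tfrac12(y_i+y_j),\qquad \varrho_N=\frac1N\sum_i\omega(y_i)\delta_{y_i}.
\]

\begin{proposition}\label{pr:model}
In (W) and in (I), Eq.~\eqref{eq:model} holds on an enlarged probability space, with $X=PXP$ preserving Hermiticity, and with the following properties.

(a) For every $U\in U(N)$, the pairs $(\cU X,Y)$ and $(X,Y)$ have the same law.

(b) $\|\cE\|\prec N^{-1}$ and $\|X\|+\|X\|_{aj|bi}\prec1$.

(c) For $i\ne j$, $\|Xe_{ij}\|_2^2=\omega(y_i)\omega(y_j)+O_\prec(N^{-1/2})$. In (W), $\|Xe_{ij}\|\prec k^{-1/2}+N^{-1/2}$. In (I), $\|Xx\|\prec N^{-1/2}$ and $\|Xx\|_2=1+O_\prec(N^{-1/2})$, simultaneously for all $x\in\cH$ of rank at most two with $\|x\|_2=1$.

(d) $\|Y\|\le2+O_\prec(N^{-2/3})$, and $|\varrho_N(I)-\varrho(I)|\prec N^{-1}$ simultaneously for all intervals $I$. The largest $y_i$ have the Airy limit stated in (T4).
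\end{proposition}

\begin{proof}[Proof for (W)]
Let $V_1,\dots,V_k$ be the $N\times N$ blocks of the matrix $V$ in (T4). Write $V_r=V_r^0+t_r$ with $t_r=\Tr V_r/N$. The $t_r$ have variance $1/(kN^2)$ and are independent of the $V_r^0$. The generator with jump operators $V_r^0$ can be identified with $\nu\cL$, where
\[
\nu=N^{-1}\sum_r\|V_r^0\|_2^2=1+O_\prec(s/N).
\]
The last estimate uses $s\ge1/N$. Expanding the generator $\widetilde\cL$ with jump operators $V_r$ gives
\[
\widetilde\cL=\nu\cL+[A,\cdot\,],\qquad A=\tfrac12\sum_r(\bar t_rV_r^0-t_rV_r^{0\dagger}),\qquad \|A\|\prec s\Bigl(\sum_r|t_r|^2\Bigr)^{1/2}\prec s/N .
\]
Put $\Phi\rho=\sum_rV_r\rho V_r^\dagger$, $X=P\Phi P/s$ and $Y=(\gamma-V^\dagger V)/s$. Then $\widetilde\cL|_\cH=-\gamma+s(X+B)$. Property (a) follows from the symmetry $V_r\mapsto UV_r$, and (d) follows from (T4).

Condition on all the matrices $V_r^\dagger V_r$. W.o.p.\ they satisfy $\|V_r\|^2\le9/k$. We have $X=k^{-1/2}\sum_rkP(V_r\otimes\overline V_r)P$. The summands are conditionally independent, and they are centered because $\E P\cU=0$ for Haar $U$. Their flattenings $ab|ij$ and $aj|bi$ have bounded norm. Indeed, this is true of $kV_r\otimes\overline V_r$, and the projections change that operator by one of rank at most two and bounded norm. So (T2) gives the bounds on $X$ in (b). Hence $\|\widetilde\cL|_\cH\|\prec1$, and $\cE=(\cL-\widetilde\cL)|_\cH/s$ has norm $O_\prec(1/N)$.

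In the polar decomposition of $V$, the isometry is Haar distributed and independent of $V^\dagger V$. The eigenvalues of $V^\dagger V$ are $\omega(y_i)$. For $i\ne j$ we have $\Tr\Phi e_{ij}=0$, and therefore
\begin{equation}\label{eq:Xe}
Xe_{ij}=\sqrt k\,\Phi e_{ij}=\sqrt{k\,\omega(y_i)\omega(y_j)}\;q_1q_2^\dagger ,
\end{equation}
where $q_1,q_2$ is a uniformly random orthonormal pair of $N\times k$ matrices. Generate this pair by Gram--Schmidt from Gaussian matrices $g_1,g_2$ with entry variance $1/(kN)$. Since $\langle g_1,g_2\rangle\prec(kN)^{-1/2}$,
\[
\sqrt k\,q_1q_2^\dagger=\bigl(1+O_\prec(N^{-1/2})\bigr)\sqrt k\,g_1g_2^\dagger+O_\prec(N^{-1/2})\,g_1g_1^\dagger ,
\]
with scalar error terms. Given $g_1$, the $N$ columns of $\sqrt k\,g_1g_2^\dagger$ are independent Gaussian vectors with covariance $g_1g_1^\dagger/N$. So the operator norm of this matrix is $\prec\|g_1\|\prec k^{-1/2}+N^{-1/2}$, and its Hilbert--Schmidt norm is $1+O_\prec(N^{-1/2})$. This proves (c).
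\end{proof}

\begin{proof}[Proof for (I)]
\emph{Step 1: removing the trace constraint.} Put $n=N^2$. For an operator $A$ on $M_N(\mathbb C)$, define $\cL_A$ by linear extension of
\[
\cL_{|v\rangle\langle w|}\rho=v\rho w^\dagger-\tfrac12\{w^\dagger v,\rho\}.
\]
Identify $K$ with $\sum K_{ml}|F_l\rangle\langle F_m|$, so that $\cL=\cL_K$. Since $\cL_1\rho=(\Tr\rho)1-N\rho$ and $\cL_{|e_0\rangle\langle e_0|}=0$, we have $\cL_P|_\cH=-N$. Writing $K=\bar\kappa P+sK_0$ thus gives
\[
\cL'=\cL_{K_0}|_\cH,\qquad \Tr K_0=0,\qquad \Tr K_0^2=n,\qquad \|K_0\|\le C_0 .
\]
Take an independent uniformly random unit vector $g_0\in M_N(\mathbb C)$, and put $g=Pg_0/\|Pg_0\|_2$. Let $T$ be a unitary operator, depending only on $g_0$, that maps $e_0$ to $g_0$ and is the identity on $\{e_0,g\}^\perp$. The product of $T$ with an independent Haar unitary of $\cH$, extended so as to fix $e_0$, is Haar distributed in $U(n)$. Hence $\widetilde K=TK_0T^\dagger$ is invariant in law under conjugation by $U(n)$.

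The difference $K_0-\widetilde K$ is a linear combination, with bounded coefficients, of the operators
\begin{equation}\label{eq:rankone}
|v\rangle\langle w|,\qquad v,w\in\{e_0,\ g,\ K_0g\}.
\end{equation}
For unit vectors $u,u'\in\mathbb C^N$, the variables $u^\dagger gu'$ and $u^\dagger(K_0g)u'$ have tails $Ce^{-cN^2t^2}$. By a net of size $e^{CN}$, the three matrices $e_0,g,K_0g$ have operator norm $O(N^{-1/2})$ w.o.p. As $\|\cL_{|v\rangle\langle w|}\|\le2\|v\|\|w\|$, the operator $\cE=\cL_{K_0-\widetilde K}|_\cH$ has norm $O(1/N)$ w.o.p.

Regard $\widetilde K$ as an operator on $\mathbb C^N\otimes\mathbb C^N$, and let $\Tr_1$ be the trace over the first factor. Then $\cL_{\widetilde K}|_\cH=X+B$ with
\[
X=P\Phi P,\qquad \Phi_{ab,ij}=\widetilde K_{ai,bj},\qquad Y=-(\Tr_1\widetilde K)^T .
\]
Conjugating $\widetilde K$ by $U\otimes1$ proves (a).

\emph{Step 2: concentration.} By invariance, $\E\widetilde K=0$ and
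\begin{equation}\label{eq:cov}
\E\,\Tr(\widetilde KA)\Tr(\widetilde KA')=\frac n{n^2-1}\Bigl(\Tr AA'-\frac{\Tr A\,\Tr A'}n\Bigr).
\end{equation}
A matrix element between unit vectors of a flattening of $X$ is a centered $1$-Lipschitz function of $\widetilde K$. So (T1) and a net of size $e^{CN^2}$ give $\|X\|+\|X\|_{aj|bi}\le C$ w.o.p. A net of size $e^{CN}$ for the four unit vectors in $w^\dagger X(uv^\dagger)w'$ gives $\|X(uv^\dagger)\|\le CN^{-1/2}$, and hence the same bound for rank two. For a unit $x\in\cH$, the function $\|Xx\|_2$ of $\widetilde K$ is $1$-Lipschitz, and its second moment is $n/(n+1)$ by \eqref{eq:cov}. The unit $x\in\cH$ of rank at most two have an $N^{-1}$-net of size $e^{CN\log N}$. With (T1), this completes (b) and (c).

The functional $A\mapsto u^\dagger(\Tr_1A)u$ is $\sqrt N$-Lipschitz for a unit vector $u$. By (T1) and a net of size $e^{CN}$,
\begin{equation}\label{eq:ptrace}
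\|\Tr_1A\|\le C\quad\text{w.o.p., for every traceless $A$ as in (T1).}
\end{equation}

\emph{Step 3: a covariance estimate.} On the real space of traceless Hermitian matrices $A$, put $\hat A=1\otimes A$ and define $\Sigma\ge0$ by
\[
\langle A,\Sigma A\rangle=\frac1{2N}\|[\widetilde K,\hat A]\|_2^2=\frac1N\Tr\widetilde K^2\hat A^2-\frac1N\,q_A(\widetilde K),\qquad q_A(M)=\Tr(M\hat A)^2 .
\]
We claim that $\|\Sigma-1\|\le C/N$ w.o.p. Let $\|A\|_2=1$. By \eqref{eq:ptrace} applied to $\widetilde K^2-1$, the first term is $1+O(1/N)$, uniformly in $A$. By \eqref{eq:cov}, $\E q_A(\widetilde K)=-N/(n^2-1)$.

Let $\mathcal C$ be the convex set of Hermitian $M$ such that $\|(1\otimes u^\dagger)M(1\otimes v)\|_2\le2$ for all unit vectors $u,v$. By \eqref{eq:cov}, (T1) and a net of size $e^{CN}$, we have $\mathbb P(\widetilde K\notin\mathcal C)\le e^{-cN^2}$. Diagonalizing $A$ shows that $\|\hat AM\hat A\|_2\le2$ on $\mathcal C$, so $q_A$ is $4$-Lipschitz on $\mathcal C$. Extend $q_A|_{\mathcal C}$ to a globally $4$-Lipschitz function. The mean of the extension at $\widetilde K$ is $o(1)$. Then (T1) and a net of size $e^{CN^2}$ give $\sup_A|q_A(\widetilde K)|\le C$ w.o.p., which proves the claim.

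\emph{Step 4: coupling to the GUE.} Let $H_t$ be an $n\times n$ Hermitian Brownian motion with $\operatorname{Var}\Tr(MH_t)=t\|M\|_2^2/n$ for Hermitian $M$. Conjugate $\widetilde K$ by the unitary Brownian motion driven by $H_t$. The resulting process $\widetilde K_t$ has the law of $\widetilde K$ at every time, and
\[
d\widetilde K_t=i[dH_t,\widetilde K_t]-\widetilde K_t\,dt .
\]
The martingale part of $\Tr\hat A\widetilde K_t$ has quadratic variation $n^{-1}\|[\widetilde K_t,\hat A]\|_2^2\,dt=(2/N)\langle A,\Sigma_tA\rangle dt$. By martingale representation, there is a standard Brownian motion $w_t$ in the traceless Hermitian matrices such that, at time $t=N$,
\[
\Tr_1\widetilde K_N=e^{-N}\Tr_1\widetilde K+\sqrt{\frac2N}\int_0^Ne^{t-N}dw_t+\sqrt{\frac2N}\int_0^Ne^{t-N}(\Sigma_t^{1/2}-1)\,dw_t .
\]
The second term is $\sqrt{1-e^{-2N}}$ times a traceless GUE matrix. Call the third term $M$. For every unit $u$, the quadratic variation of $u^\dagger Mu$ is at most
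\[
\frac2N\int_0^Ne^{2(t-N)}\|\Sigma_t-1\|^2dt\prec N^{-3}.
\]
This bound follows from Step 3, the deterministic bound $\|\Sigma_t\|\le2C_0^2$, and Minkowski's inequality for moments. The exponential martingale inequality and a net of size $e^{CN}$ now give $\|M\|\prec1/N$. A GUE matrix differs from its traceless part by $O_\prec(1/N)$. So $Y$ can be coupled to a GUE matrix with error $O_\prec(1/N)$ in operator norm, and (d) follows from (T4).
\end{proof}

\subsection{Powers of a randomly rotated superoperator}

In this subsection $U$ is Haar distributed, $0<\delta<1$ is fixed, and $N$ is large. The superoperator $S$ is deterministic and satisfies
\begin{equation}\label{eq:hypS}
S=PSP,\qquad \|S\|_2\le\theta N,\qquad \fl S\le N^{1-\delta},\qquad \tfrac12\le\theta\le1 .
\end{equation}
Put $W_m=\cU(S\cU)^{m-1}$.

\begin{lemma}\label{le:moment}
For $x,x'\in\cH$ and positive integers $p,m$ with $2pm\le N^{\delta/13}$,
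\[
\bigl(\E|\langle x',W_mx\rangle|^{2p}\bigr)^{1/2p}\le\frac{4\sqrt p\;\theta^{m-1}}N\,\|x'\|_2\max\bigl(\|x\|_2,\,N^{\delta/2}\|x\|\bigr).
\]
\end{lemma}

\begin{proof}
Put $\kappa=N^{-\delta/2}$, so that $\fl S\le\kappa\theta N$. By homogeneity, assume $\|x\|_2,\|x'\|_2\le1$ and $\|x\|\le\kappa$.

\emph{The expansion.} The complex conjugate of $\langle x',W_mx\rangle$ is the same expression built from $x^\dagger$, $x'^\dagger$ and $\rho\mapsto S(\rho^\dagger)^\dagger$. These satisfy the same hypotheses. The moment is therefore the expectation of a product of $2p$ chains. Each chain has a start node (of type $x$), $m-1$ inner nodes (of type $S$), and an end node (of type $x'$).

Consecutive nodes are separated by a copy of $\cU$. We call these $n=2pm$ copies \emph{positions}. Position $v$ carries the factor $U_{a_vi_v}\overline{U_{b_vj_v}}$. The legs $i_v,j_v$ belong to the preceding node $\pre(v)$, and the legs $a_v,b_v$ to the following node $\post(v)$. If $v$ is not last in its chain, let $v^+$ be the next position, so that $\post(v)=\pre(v^+)$.

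By (T3), the moment equals $\sum_{\sigma,\tau}\mathrm{Wg}(\sigma^{-1}\tau)\,\mathrm{Val}(\sigma,\tau)$. Here $\mathrm{Val}$ is the value of the tensor network in which $a_v$ is joined to $b_{\sigma v}$ and $i_v$ is joined to $j_{\tau v}$. An edge from a node to itself occurs exactly at a fixed point of $\sigma$ or $\tau$. In that case $\mathrm{Val}=0$, because $x,x'$ are traceless and $S=PSP$. We consider only the remaining pairs $(\sigma,\tau)$.

Call an inner node $\post(v)=\pre(v^+)$ \emph{split} if its legs $a_v$ and $i_{v^+}$ lead to different nodes. Call a start node split if its two legs lead to different nodes. Then
\begin{equation}\label{eq:unsplit}
\tau(v^+)=(\sigma v)^+\ \text{ if the inner node $\pre(v^+)$ is not split},\qquad
\tau^2v=v\ \text{ if the start node $\pre(v)$ is not split}.
\end{equation}
The first statement includes the existence of $(\sigma v)^+$. Let $d$ be the number of split nodes, and let $d'=\#\{v:\sigma v\ne\tau v\}$. Then $|\sigma^{-1}\tau|\ge d'/2$.

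\emph{The value of a network.} Order the nodes linearly. View each node as an operator from its legs leading to earlier nodes to its legs leading to later nodes. Then $\mathrm{Val}$ is a composition of these operators, tensored with identities. So $|\mathrm{Val}|$ is at most the product of their norms.

Each norm is at most $\theta N$ for an inner node, and at most $1$ for any other node. Suppose that a split node lies between the two nodes named in its definition. Its flattening then separates the two legs concerned, so its bound improves by a factor $\kappa$. In a uniformly random order this happens with probability $1/3$. Hence in some order it happens for at least $d/3$ nodes, and
\begin{equation}\label{eq:val}
|\mathrm{Val}(\sigma,\tau)|\le(\theta N)^{n-2p}\,\kappa^{d/3}.
\end{equation}

\emph{The number of networks.} List the pairs $(v,\tau v)$ for which $\pre(v)$ is split, and the pairs $(v,\sigma v)$ for which $\sigma v\ne\tau v$. There are at most $n^{2d+2d'}$ choices of these two lists.

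Let $v$ be a first position whose start node is not split, and let $w=\tau v$. Then $\tau w=v$. If $\pre(w)$ is split, then $(w,v)$ is in the first list, which determines $w$. Otherwise \eqref{eq:unsplit} forces $w$ to be a first position too, since $\tau w$ is one. Thus the first positions on which the list does not determine $\tau$ are matched in pairs by $\tau$. There are at most $(2p)^p$ such matchings.

Once $\tau$ is known on the first positions, the lists and \eqref{eq:unsplit} determine $\sigma v$, then $\tau(v^+)$, and so on along every chain. So at most $(2p)^pn^{2d+2d'}$ pairs $(\sigma,\tau)$ have given $d,d'$. The moment is therefore at most
\[
2(2p)^p\,\theta^{n-2p}N^{-2p}\sum_{d\ge0}(n^2\kappa^{1/3})^d\sum_{d'\ge0}(2n^2N^{-1/2})^{d'} .
\]
Since $n\le N^{\delta/13}$, each sum is at most $2$ for large $N$.
\end{proof}

The growth $\sqrt p$ in Lemma~\ref{le:moment} is slow enough to give operator norms a power of $N$ below the Hilbert--Schmidt scale $N$. We need this gain to absorb $\cE$.

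\begin{lemma}\label{le:norm}
Put $\alpha=\delta/100$ and $m_0=\lceil N^\alpha\log^2N\rceil$. Assume \eqref{eq:hypS} with $\theta\le1-N^{-\alpha}$. Let $R=PRP$ be deterministic, with $\|R\|_2\le CN$ and $\|R\|\le N^{1-\delta}$. Then w.o.p., uniformly in $R$ and $S$,
\[
\|(\cU S)^{m_0+1}\|\le CNe^{-\log^2N},\qquad \sup_{0\le t\le1}\|R(1-t\,\cU S)^{-1}\|\le CN^{1-2\alpha}.
\]
\end{lemma}

\begin{proof}
Take $p=\lceil N^{6\alpha}\rceil$, so that $2pm_0\le N^{\delta/13}$. Let $g,g'$ be independent standard complex Gaussian vectors in $\cH$. For any operator $M$ on $\cH$,
\[
\E_{g,g'}|\langle g',Mg\rangle|^{2p}=p!\,\E_g\|Mg\|_2^{2p}\ge(p!)^2\|M\|^{2p}.
\]
Apply this to $M=R(\cU S)^m=RW_mS$ with $1\le m\le m_0$, and use Lemma~\ref{le:moment} with $x'=R^\dagger g'$ and $x=Sg$.

By Gaussian concentration, the $L^{2p}$ norm of $\|x'\|_2$ is at most $\|R\|_2+C\sqrt p\|R\|\le CN$. The same bound holds for $\|x\|_2$. The two variances in (T2) for $x=Sg$ are $\|S\|^2_{a|bij}$ and $\|S\|^2_{b|aij}$. So the $L^{2p}$ norm of $\|x\|$ is at most $C\sqrt p\,N^{1-\delta}\le N^{1-\delta/2}$. Since $(p!)^{1/p}\ge p/e$, we obtain
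\[
\bigl(\E\|R(\cU S)^m\|^{2p}\bigr)^{1/2p}\le C\theta^{m-1}N/\sqrt p .
\]
By Markov's inequality, w.o.p.\ $\|R(\cU S)^m\|\le C\theta^{m-1}N^{1-3\alpha}$ for all $1\le m\le m_0$. The choice $R=S$ is admissible and gives the first assertion. The second follows from the identity $(1-A)^{-1}=\sum_{m=0}^{m_0}A^m(1-A^{m_0+1})^{-1}$ with $A=t\,\cU S$, because $\sum_m\theta^m\le N^\alpha$.
\end{proof}

\subsection{The resolvent close to the spectrum of $B$}

Fix $0<\epsilon\le1/10$, and put
\[
\eta=N^{-1+\epsilon},\qquad \zeta=N^{-2/3+\epsilon/4},\qquad \delta=\epsilon/5,\qquad \alpha=\delta/100 .
\]
The operator $B$ is self-adjoint on $\cH$, and $Be_{ij}=y_{ij}e_{ij}$ for $i\ne j$. On the traceless combinations of the $e_{ii}$, it is the compression of $\operatorname{diag}(y_i)$ to $(1,\dots,1)^\perp$. The eigenvalues of this compression are the critical points $c_i\in[y_{i+1},y_i]$ of $\prod_j(t-y_j)$.

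Choose a smooth function $\varphi$ with values in $[0,1]$, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. For $z\in\mathbb C$ define
\[
f_z(t)=\frac{\varphi(|z-t|/\eta)}{z-t},\qquad R_z=f_z(B)\ \text{ on }\cH,\qquad
\Lambda_N(z)=\iint\Bigl|f_z\Bigl(\frac{y+y'}2\Bigr)\Bigr|^2d\varrho_N(y)\,d\varrho_N(y') .
\]
Then $|f_z(t)|\le3/(\eta+|z-t|)$, so $\|R_z\|\le3/\eta$. If $\dist(z,\spec B)\ge\eta$, then $R_z=(z-B)^{-1}$.

\begin{lemma}\label{le:check}
Simultaneously for all $z$ with $\Lambda_N(z)\le1$, we have $\|R_z\|_2\le CN$ w.o.p., and
\[
N^{-2}\|XR_z\|_2^2=\Lambda_N(z)+O_\prec(N^{-\epsilon}),\qquad \fl{XR_z}\prec N^{1-\epsilon/4}.
\]
\end{lemma}

\begin{proof}
W.o.p.\ $c\le\omega(y_i)\le C$ for all $i$. In (W) this uses $k\ge2$. By Proposition~\ref{pr:model}(d), every interval of length $\eta$ then contains $O_\prec(N\eta)$ of the $y_i$. By interlacing, the same is true of the $c_i$. Summing over such intervals gives
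\begin{equation}\label{eq:rows}
\sum_i|f_z(c_i)|^2+\sum_i|f_z(y_i)|^2+\max_i\sum_j|f_z(y_{ij})|^2\prec N/\eta=N^{2-\epsilon}.
\end{equation}
Define $R^1$ by $R^1e_{ij}=f_z(y_{ij})e_{ij}$ for all $i,j$. Let $R^0$ be the same operator with the terms $i=j$ removed. By \eqref{eq:rows}, the operators $R_z,R^0,R^1$ differ by $O_\prec(N^{1-\epsilon/2})$ in Hilbert--Schmidt norm. Since $\|X\|\prec1$, so do their products with $X$. The two statements on Hilbert--Schmidt norms follow from \eqref{eq:rows} and Proposition~\ref{pr:model}(c), by summing squares over an eigenbasis of $B$. For each flattening we may replace $R_z$ by $R^0$ or $R^1$.

\emph{Flattenings $ab|ij$ and $aj|bi$.} The $L^2(\mathbb R)$ norms of $f_z$ and $f_z'$ are $O(\eta^{-1/2})$ and $O(\eta^{-3/2})$. Hence $f_z(t)=\int\hat f(\xi)e^{i\xi t}d\xi$ with $\int|\hat f|\le C/\eta$. It follows that
\[
R^1\rho=\int\hat f(\xi)\,e^{i\xi Y/2}\rho\,e^{i\xi Y/2}\,d\xi .
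\]
The integrand acts unitarily on each leg separately. By Proposition~\ref{pr:model}(b), both flattenings of $XR^1$ are $O_\prec(1/\eta)$.

\emph{Flattenings $i|abj$ and $j|abi$.} Each one-leg flattening of $R^0$ has squared norm $\max_i\sum_{j\ne i}|f_z(y_{ij})|^2$. The operator $X$ acts on the legs $a,b$, which here lie in one group. So these flattenings of $XR^0$ are $O_\prec(N^{1-\epsilon/2})$.

\emph{Flattenings $a|bij$ and $b|aij$.} For $XR^0$, their squared norms are at most $\sum_{i\ne j}|f_z(y_{ij})|^2\|Xe_{ij}\|^2$. By Proposition~\ref{pr:model}(c), this is $O_\prec(N^{2-\epsilon/2})$ in (I), and also in (W) when $k\ge N^{\epsilon/2}$. For smaller $k$, Eq.~\eqref{eq:Xe} gives $XR^0=\sqrt k\sum_r(V_r\otimes\overline V_r)R^0$. Each $V_r\otimes\overline V_r$ acts on the legs separately, and $\|V_r\|^2\le9/k$ w.o.p. So the norms are $\prec\sqrt k\,N^{1-\epsilon/2}\le N^{1-\epsilon/4}$.
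\end{proof}

\begin{proposition}\label{pr:res}
W.o.p., the following holds for all $t\in[0,1]$ and all $z$ with $\Lambda_N(z)\le1-3N^{-\alpha}$. The operator $1-tXR_z$ is invertible, and
\begin{equation}\label{eq:res}
\|R_z(1-tXR_z)^{-1}\|\le CN^{1-2\alpha}.
\end{equation}
If in addition $\dist(z,\spec B)\ge\eta$, then $z$ is not an eigenvalue of $B+t(X+\cE)$.
\end{proposition}

\begin{proof}
The first assertion concerns only $(X,Y)$. By Proposition~\ref{pr:model}(a), it suffices to prove it for $(\cU X,Y)$, with $U$ an independent Haar unitary. Condition on $(X,Y)$. By Lemma~\ref{le:check}, w.o.p.\ the operators $S=XR_z$ and $R=R_z$ satisfy the hypotheses of Lemma~\ref{le:norm}, with $\theta=1-N^{-\alpha}$, for all the $z$ in question.

A union bound gives \eqref{eq:res} on an $N^{-10}$-net of those $z$ that satisfy $|z|\le N$. At the points of the net, $(1-t\,\cU S)^{-1}=1+t\,\cU XR_z(1-t\,\cU S)^{-1}$ has norm at most $N^2$. The map $z\mapsto R_z$ is $CN^2$-Lipschitz, so the bound extends from the net. For $|z|>N$ the assertion is immediate.

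If $\dist(z,\spec B)\ge\eta$, the operator in \eqref{eq:res} is $(z-B-tX)^{-1}$. Since $\|\cE\|\le N^{-1+\alpha}$ w.o.p., subtracting $t\cE$ preserves invertibility.
\end{proof}

\subsection{Border and tip of the spectrum}

\begin{lemma}\label{le:Lambda}
The following statements hold w.o.p.

(i) If $\Lambda(z)\le1$ and $\dist(z,[-2-\zeta,2+\zeta])\ge N^{-4/5+\epsilon}$, then $|\Lambda_N(z)-\Lambda(z)|\le N^{-\epsilon}$.

(ii) Uniformly for $\re z\ge2-\zeta$, we have $\Lambda_N(z)\le\Lambda(2)+o(1)$. Uniformly for $|z-2|\le\zeta$, we have $\Lambda_N(z)=\Lambda(2)+o(1)$.
\end{lemma}

\begin{proof}
Let $\Theta_N$ and $\Theta$ be the images of $\varrho_N\otimes\varrho_N$ and $\varrho\otimes\varrho$ under $(y+y')/2$. W.o.p.\ both are supported in $[-2-\zeta,2+\zeta]$. We have
\[
(\Theta_N-\Theta)[t,\infty)=\int(\varrho_N-\varrho)[2t-y,\infty)\,d(\varrho_N+\varrho)(y).
\]
The integrand is $O_\prec(1/N)$, and it vanishes unless $y\ge2-2(2-t)-O_\prec(N^{-2/3})$. Hence, uniformly in $t$,
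\[
|(\Theta_N-\Theta)[t,\infty)|\prec N^{-1}(2-t)_+^{3/2}+N^{-2}.
\]

(i) Our estimates are symmetric under $y\mapsto-y$, so assume $\re z\ge0$. Let $d$ be the distance in the statement, and let $u=(2-\re z)_+$. We first show that $u^2\le Cd$. This is clear unless $u>0$ and $d\le1$. In that case $d=|\im z|$, and $\Theta$ has density at least $cu^2$ on $[\re z-d,\re z]$. Thus $1\ge\Lambda(z)\ge cu^2/(2d)$, as required.

Since $d\ge\eta$, the cutoff $\varphi$ plays no role. Integrate by parts and use $(2-t)_+\le u+|z-t|$:
\[
|\Lambda_N(z)-\Lambda(z)|\prec\int_{-\infty}^{2+\zeta}\frac{N^{-1}(2-t)_+^{3/2}+N^{-2}}{|z-t|^3}\,dt
\le C\Bigl(\frac1{Nd^{5/4}}+\frac1{Nd^{1/2}}+\frac1{N^2d^2}\Bigr)\le CN^{-5\epsilon/4}.
\]

(ii) Put $z_0=2+2\zeta$ and $\zeta'=N^{-2/3+\epsilon/2}$. By (i) and monotone convergence, $\Lambda_N(z_0)=\Lambda(2)+o(1)$. The $\Theta_N$-mass of $[2-\zeta',\infty)$ is at most $C\zeta'^3$. For any $z$, this interval therefore contributes at most $C\zeta'^3/\eta^2=CN^{-\epsilon/2}$ to $\Lambda_N(z)$. For $t<2-\zeta'$, the ratio $|z-t|/|z_0-t|$ is at least $1-o(1)$ if $\re z\ge2-\zeta$. It equals $1+o(1)$ if $|z-2|\le\zeta$. Both claims follow.
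\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:border}]
We may assume $\epsilon\le1/10$. Take $c=\alpha/2$, and let $z$ violate both alternatives. Then Lemma~\ref{le:Lambda}(i) applies and gives $\Lambda_N(z)\le1-3N^{-\alpha}$. Also $\dist(z,\spec B)\ge\eta$. By Proposition~\ref{pr:res} with $t=1$, the point $z$ is not an eigenvalue of $\cL'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tip}]
Take $\epsilon=1/10$. Let $\beta_1\ge\beta_2\ge\cdots$ be the eigenvalues of $B$, and let $\mathcal O$ be the union of the open discs of radius $\eta$ around them. We combine \eqref{eq:tipvalue}, Lemma~\ref{le:Lambda}(ii) and Proposition~\ref{pr:res}. W.o.p., for all $t\in[0,1]$, every eigenvalue of $B+t(X+\cE)$ with real part at least $2-\zeta$ lies in $\mathcal O$.

By Proposition~\ref{pr:model}(d), w.o.p.\ at most $C(N\zeta^{3/2})^2\le N^\epsilon$ of the $\beta_r$ exceed $2-2\zeta$. So every component of $\mathcal O$ that meets $\{\re z\ge2-\zeta/2\}$ has diameter at most $2N^\epsilon\eta=2N^{-4/5}$, and its closure lies in $\{\re z>2-\zeta\}$. No eigenvalue crosses its boundary as $t$ goes from $0$ to $1$. It thus contains equally many eigenvalues of $B$ and of $\cL'$. Different components have disjoint projections on the real axis. Therefore, w.o.p.,
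\begin{equation}\label{eq:stick}
|\ell_r'-\beta_r|\le2N^{-4/5}\qquad\text{whenever }\beta_r\ge2-\zeta/2 .
\end{equation}

It remains to compare $c_i$ with $y_i$. If $c_i\ne y_i$, then, w.o.p.,
\[
\frac i{y_i-c_i}\ge\sum_{j\le i}\frac1{y_j-c_i}=\sum_{j>i}\frac1{c_i-y_j}\ge\frac{N-i}5 .
\]
So $y_i-c_i=O(1/N)$ for fixed $i$. The $r$ largest eigenvalues of $B$ involve only indices up to $r$. Hence $\beta_r$ differs by $O(1/N)$ from the $r$th largest of the $N^2$ numbers $y_{ij}$. By Proposition~\ref{pr:model}(d), the $\beta_r$ have the limit stated in the theorem. In particular, $\beta_r\ge2-\zeta/2$ with probability tending to one. Now \eqref{eq:stick} transfers the limit to the $\ell_r'$.
\end{proof}

\subsection{Splitting of the first doublet}

We now work in (I), with $\epsilon=1/10$. The norm of $\cE$ is comparable to the splitting, so we first show that $\cE$ acts essentially as a scalar.

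\begin{lemma}\label{le:iso}
There is a random scalar $\lambda\prec1/N$ with the following property. For unit vectors $x,x'\in\cH$ that depend only on $K_0$, uniformly in their choice,
\[
\langle x',\cE x\rangle=\lambda\langle x',x\rangle+O_\prec(N^{-3/2}).
\]
\end{lemma}

\begin{proof}
It suffices to treat each operator in \eqref{eq:rankone}. The case $v=w=e_0$ contributes zero. Condition on $K_0$, so that $g$ is uniform on the unit sphere of $\cH$. If exactly one of $v,w$ is $e_0$, then $\langle x',\cL_{|v\rangle\langle w|}x\rangle$ is a linear or antilinear form in $g$ of norm $O(N^{-1/2})$. It is therefore $O_\prec(N^{-3/2})$.

In the remaining cases it is a quadratic form in $g$, whose matrix has Hilbert--Schmidt norm $O(N^{1/2})$. By the Hanson--Wright inequality, it is within $O_\prec(N^{-3/2})$ of its mean
\[
(N^2-1)^{-1}\langle x',\cL_{K_0^q}\,x\rangle,\qquad q\in\{0,1,2\},\quad K_0^0=P .
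\]
Write $K_0^q=\lambda_qP+K'$, where $\lambda_q=O(1)$ and $K'$ is traceless, bounded and unitarily invariant on $\cH$. Step 1 in the proof of Proposition~\ref{pr:model}, the bound on $\|X\|$ in Step 2, and \eqref{eq:ptrace} use only these three properties. They give $\|\cL_{K'}|_\cH\|\le C$ w.o.p. Since $\cL_P|_\cH=-N$, the mean is $-\lambda_qN(N^2-1)^{-1}\langle x',x\rangle+O_\prec(N^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:doublet}]
Put $z_*=y_{12}$. By the proof of Theorem~\ref{th:tip}, with probability tending to one,
\[
|z_*-2|\le\zeta/2,\qquad \beta_1-3\eta>z_*=\beta_2=\beta_3>\beta_4+3\eta .
\]
This event depends only on $Y$, and all estimates below are made on it. W.o.p., the disc $|z-z_*|<\eta$ then contains exactly the eigenvalues $\ell_2',\ell_3'$ of $\cL'$.

Let $Q$ be the projection onto the span of $e_{12}$ and $e_{21}$. Let $h_1,h_2$ be an orthonormal basis of this span, consisting of Hermitian matrices and depending only on $Y$. For $|z-z_*|\le\eta/2$, the operator $R_z$ is the resolvent of $B$ on $\ker Q$, extended by zero. So $\cG(z)=R_z(1-XR_z)^{-1}$ is the resolvent of the compression of $B+X$ to $\ker Q$. It is analytic in $z$, and $\|\cG(z)\|\le CN^{1-2\alpha}$ by \eqref{eq:res}. Define
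\[
Z(z)=Q\bigl(X+X\cG(z)X\bigr)Q,\qquad J=Q+\cG(z_*)XQ,\qquad J'=Q+QX\cG(z_*).
\]

\emph{Step 1: bounds.} These objects are functions of $(X,Y)$. In Steps 1 and 2 we replace $X$ by $\cU X$ and condition on $(X,Y)$. By Lemmas~\ref{le:check} and~\ref{le:Lambda}(ii), the operator $S=XR_z$ satisfies \eqref{eq:hypS} with $\theta=4/5$. We have
\begin{gather}
Z_{\mu\nu}(z)=\sum_{m\ge1}\langle h_\mu,W_mXh_\nu\rangle,\label{eq:series}\\
(J-Q)h_\nu=\sum_{m\ge1}R_{z_*}W_mXh_\nu,\qquad
\langle h_\mu,(J'-Q)x\rangle=\sum_{m\ge1}\langle h_\mu,W_mSx\rangle,\notag
\end{gather}
with $z=z_*$ in the second line. By Lemma~\ref{le:norm}, the series may be cut at $m_0+1$, with an error that is w.o.p.\ smaller than any power of $N$.

By Proposition~\ref{pr:model}(c), $\|Xh_\nu\|_2\le2$ and $\|Xh_\nu\|\le N^{-1/3}$. For fixed $p$, Lemma~\ref{le:moment} then bounds the $L^{2p}$ norm of the $m$th term of \eqref{eq:series} by $C_p\theta^m/N$. For the other two series, use $\|v\|_2^{2p}=\E|\langle g',v\rangle|^{2p}/p!$ with a standard Gaussian vector $g'$, together with the bounds on $R_{z_*}^\dagger g'$ and $Sg'$ from the proof of Lemma~\ref{le:norm}. The norms of their $m$th terms are then at most $C_p\theta^m$ in $L^{2p}$. Using a net in $z$, we obtain
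\[
\sup_{|z-z_*|\le\eta/2}\|Z(z)\|\prec N^{-1},\qquad \|J\|+\|J'\|\prec1 .
\]
Cauchy's estimate now gives
\begin{equation}\label{eq:JJ}
J'J=Q+QX\cG(z_*)^2XQ=Q-\partial_zZ(z_*)=Q+O_\prec(N^{-\epsilon}).
\end{equation}

\emph{Step 2: the Gaussian limit.} From now on $Z=Z(z_*)$ and $\cG=\cG(z_*)$. Since $z_*$ is real, $S$ preserves Hermiticity, and the variables $N\langle h_\mu,W_mXh_\nu\rangle$ are real. Expand a fixed joint moment of these variables as in Lemma~\ref{le:moment}. The chains may now have different lengths. This does not affect \eqref{eq:unsplit} or \eqref{eq:val}, with $2p$ replaced by the number of chains. The number of terms is fixed, so the terms with $(d,d')\ne(0,0)$ contribute $o(1)$.

If $d=d'=0$, then $\sigma=\tau$, the first positions are matched in pairs, and $\tau(v^+)=(\tau v)^+$ whenever $v^+$ exists. So the chains are matched in pairs of equal length, position by position. A pair of chains of length $m$, with labels $\mu\nu$ and $\mu'\nu'$, contributes
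\[
\langle h_\mu,h_{\mu'}\rangle\,\langle Xh_\nu,Xh_{\nu'}\rangle\,\bigl(\|S\|_2/N\bigr)^{2(m-1)}=\delta_{\mu\mu'}\delta_{\nu\nu'}\Lambda(2)^{m-1}+o(1).
\]
Here we used Proposition~\ref{pr:model}(c) with polarization, and Lemmas~\ref{le:check} and~\ref{le:Lambda}(ii). By Wick's formula, the variables converge jointly to independent centered Gaussians of variance $\Lambda(2)^{m-1}$. Step 1 controls the tail of \eqref{eq:series} uniformly in $N$. Hence $NZ$ converges in law to a real $2\times2$ matrix with independent centered Gaussian entries of variance
\[
\frac1{1-\Lambda(2)}=\frac\pi{3\pi-8}.
\]

\emph{Step 3: reduction to $Z$.} We use the Schur complement in its bordered form \cite{SZ}. On $\cH\oplus Q\cH$, direct multiplication gives
\[
\begin{pmatrix}z_*-B-X&Q\\Q&0\end{pmatrix}^{-1}=\begin{pmatrix}\cG&J\\J'&Z\end{pmatrix}.
\]
Let $|w|\le N^{-1+\alpha/2}$ and $D=\cE-w$. Then $z_*+w-\cL'=z_*-B-X-D$, and $\|\cG\|\|D\|\le CN^{-3\alpha/2}$. With $z_*+w-\cL'$ in the upper left corner, the blocks of the inverse become
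\[
\cG_w=(1-\cG D)^{-1}\cG,\qquad J_w=(1-\cG D)^{-1}J,\qquad J_w'=J'(1-D\cG)^{-1},\qquad Z_w=Z+J'DJ_w .
\]
They are analytic in $w$. The eigenvalues $z_*+w$ of $\cL'$ in this disc correspond, with multiplicities, to the zeros of $\det Z_w$. Away from these zeros,
\[
(z_*+w-\cL')^{-1}=\cG_w-J_wZ_w^{-1}J_w' .
\]
By Step 1 and \eqref{eq:JJ},
\begin{equation}\label{eq:Zw}
Z_w=Z+J'\cE J-w+O_\prec(N^{-1-\alpha}).
\end{equation}

On the circle $|w|=N^{-1+\alpha/2}$, this gives $Z_w=-w(1+O_\prec(N^{-\alpha/2}))$. Integrating the resolvent over the circle yields a spectral projection of $\cL'$,
\[
\Pi=JJ'+O_\prec(N^{-\alpha/2}).
\]
Up to errors $O_\prec(N^{-\alpha/2})$, we thus have $\Pi Q=J$, $Q\Pi=J'$ and $Q\Pi Q=Q$. In particular $\|\Pi\|\prec1$, the rank of $\Pi$ is two, and both $\ell_2'$ and $\ell_3'$ lie inside the circle.

The operator $\cL'$ has at most $N^4$ spectral projections of rank two, and all of them depend only on $K_0$. Apply Lemma~\ref{le:iso} to their singular vectors and take a union bound. This gives $\Pi\cE\Pi=\lambda\Pi+O_\prec(N^{-3/2})$. Therefore $J'\cE J=\lambda Q+O_\prec(N^{-1-\alpha/2})$, and \eqref{eq:Zw} becomes
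\[
NZ_w=NZ-N(w-\lambda)+O_\prec(N^{-\alpha/2}),
\]
uniformly in the disc. The matrices $NZ$ are tight. By Rouch\'e's theorem, the two numbers $N(\ell_{2,3}'-z_*-\lambda)$ differ from the eigenvalues of $NZ$ by $o(1)$ in probability.

By Step 2, $N^2(\ell_2'-\ell_3')^2$ thus converges in law to $\pi/(3\pi-8)$ times
\[
(g_{11}-g_{22})^2+4g_{12}g_{21}=(g_{11}-g_{22})^2+(g_{12}+g_{21})^2-(g_{12}-g_{21})^2 ,
\]
where the $g_{\mu\nu}$ are independent standard real Gaussians. This expression has the law of $2(\xi_1^2+\xi_2^2-\xi_3^2)$.

Finally, the spectrum of $\cL'$ is invariant under complex conjugation, and so is the disc around $z_*$. Hence $\ell_2',\ell_3'$ are real exactly when $(\ell_2'-\ell_3')^2\ge0$. The variable $\xi_3/(\xi_1^2+\xi_2^2+\xi_3^2)^{1/2}$ is uniform on $[-1,1]$, so $\mathbb P(\xi_3^2<\xi_1^2+\xi_2^2)=1/\sqrt2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{GKSL} V. Gorini, A. Kossakowski, and E. C. G. Sudarshan, J. Math. Phys. \textbf{17}, 821 (1976); G. Lindblad, Commun. Math. Phys. \textbf{48}, 119 (1976).
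\bibitem{DLTCZ} S. Denisov, T. Laptyeva, W. Tarnowski, D. Chru\'sci\'nski, and K. \.Zyczkowski, {\sl Universal spectra of random Lindblad operators}, Phys. Rev. Lett. \textbf{123}, 140403 (2019); arXiv:1811.12282.
\bibitem{Tarnowski} W. Tarnowski, I. Yusipov, T. Laptyeva, S. Denisov, D. Chru\'sci\'nski, and K. \.Zyczkowski, {\sl Random generators of Markovian evolution: A quantum-classical transition by superdecoherence}, Phys. Rev. E \textbf{104}, 034118 (2021).
\bibitem{Beyond} M. Hontarenko, W. Tarnowski, S. Denisov, and K. \.Zyczkowski, {\sl Beyond the lemon: Spectra of random Lindblad operators with a Hamiltonian component}, arXiv:2610.19261.
\bibitem{Can} T. Can, {\sl Random Lindblad dynamics}, J. Phys. A \textbf{52}, 485302 (2019).
\bibitem{COOG} T. Can, V. Oganesyan, D. Orgad, and S. Gopalakrishnan, {\sl Spectral gaps and midgap states in random quantum master equations}, Phys. Rev. Lett. \textbf{123}, 234103 (2019).
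\bibitem{SRP} L. S\'a, P. Ribeiro, and T. Prosen, {\sl Spectral and steady-state properties of random Liouvillians}, J. Phys. A \textbf{53}, 305303 (2020).
\bibitem{Review} L. S\'a, P. Ribeiro, and S. Denisov, {\sl What we talk about when we talk about dissipative quantum chaos}, arXiv:2605.21628.
\bibitem{BC} C. Bordenave and M. Capitaine, {\sl Outlier eigenvalues for deformed i.i.d. random matrices}, Commun. Pure Appl. Math. \textbf{69}, 2131 (2016).
\bibitem{KS} K. Kawabata and K. Saito, {\sl Long-time spectral signatures of dissipative quantum chaos}, arXiv:2612.30504.
\bibitem{TW} C. A. Tracy and H. Widom, {\sl Level-spacing distributions and the Airy kernel}, Commun. Math. Phys. \textbf{159}, 151 (1994).
\bibitem{Edelman} A. Edelman, {\sl The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law}, J. Multivariate Anal. \textbf{60}, 203 (1997).
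\bibitem{BG} F. Benaych-Georges, {\sl Exponential bounds for the support convergence in the Single Ring Theorem}, arXiv:1409.3864.
\bibitem{BCollins} C. Bordenave and B. Collins, {\sl Strong asymptotic freeness for independent uniform variables on compact groups associated to non-trivial representations}, arXiv:2012.08759.
\bibitem{Timhadjelt} S. Timhadjelt, {\sl Non-Hermitian expander obtained with Haar distributed unitaries}, arXiv:2406.10029.
\bibitem{EMZ} R. Eldan, D. Mikulincer, and A. Zhai, {\sl The CLT in high dimensions: Quantitative bounds via martingale embedding}, Ann. Probab. \textbf{48}, 2494 (2020).
\bibitem{MM} E. S. Meckes and M. W. Meckes, {\sl Random matrices with prescribed eigenvalues and expectation values for random quantum states}, arXiv:1711.02710.
\bibitem{Vershynin} R. Vershynin, {\sl High-Dimensional Probability} (Cambridge University Press, 2018).
\bibitem{Meckes} E. S. Meckes, {\sl The Random Matrix Theory of the Classical Compact Groups} (Cambridge University Press, 2019).
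\bibitem{Tropp} J. A. Tropp, {\sl User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. \textbf{12}, 389 (2012).
\bibitem{CS} B. Collins and P. \'Sniady, {\sl Integration with respect to the Haar measure on unitary, orthogonal and symplectic group}, Commun. Math. Phys. \textbf{264}, 773 (2006).
\bibitem{CM} B. Collins and S. Matsumoto, {\sl Weingarten calculus via orthogonality relations: new applications}, ALEA Lat. Am. J. Probab. Math. Stat. \textbf{14}, 631 (2017).
\bibitem{EYY} L. Erd\H{o}s, H.-T. Yau, and J. Yin, {\sl Rigidity of eigenvalues of generalized Wigner matrices}, Adv. Math. \textbf{229}, 1435 (2012).
\bibitem{BEKYY} A. Bloemendal, L. Erd\H{o}s, A. Knowles, H.-T. Yau, and J. Yin, {\sl Isotropic local laws for sample covariance and generalized Wigner matrices}, Electron. J. Probab. \textbf{19}, no.~33 (2014).
\bibitem{FS} O. N. Feldheim and S. Sodin, {\sl A universality result for the smallest eigenvalues of certain sample covariance matrices}, Geom. Funct. Anal. \textbf{20}, 88 (2010); arXiv:0812.1961.
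\bibitem{SZ} J. Sj\"ostrand and M. Zworski, {\sl Elementary linear algebra for advanced spectral problems}, Ann. Inst. Fourier \textbf{57}, 2095 (2007).
\end{thebibliography}
\end{document}
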